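# VALIDATING RANKING ERROR WITHOUT A MARGIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Leaderboards built from pairwise preferences contain near ties, and Anonymous (2027) uses near ties to prove that Kendall–tau ranking error cannot be validated from finite data. That argument treats the reported ranking as arbitrary. We ask what happens when the ranking was itself computed from $n$ random comparisons, by an algorithm that ignores the names of the $M$ models. We show that its realized error can then be validated with no margin assumption and no knowledge of the algorithm. For Bradley–Terry populations with large $M$, error at most $\varepsilon$ can be distinguished from error at least $(1+\rho)\varepsilon$ using $O(n/(\rho^2\log M))$ fresh comparisons, whenever $\varepsilon\ge 1/M$ and $M^{-1/5}\le\rho\le1$. Validation thus needs a vanishing fraction of the data that produced the ranking. We prove a matching lower bound, and show that the smallest gap that can always be validated has order $\varepsilon^{3/4}/\sqrt M$. Validation remains possible under strong stochastic transitivity, but can fail under cyclic preferences.

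## 1 INTRODUCTION

Platforms such as Arena rank language models from votes between pairs of responses (Chiang et al., 2024). A reader of the resulting leaderboard would like to know how many pairs it orders incorrectly. Anonymous (2027) calls an error metric *statistically justifiable* if finitely many fresh comparisons can separate small values from larger ones, and proves that ranking error is not. When models are almost tied, a fixed ranking can be right in one population and wrong in another that generates almost the same data. That paper therefore replaces ranking error with metrics based on calibration and consistency tests.

A real leaderboard, however, is estimated from data, and near ties that confuse the validator also confuse the ranking algorithm. If the algorithm cannot use the names of the models, it should misorder about half of such pairs. The validator might then count the mistakes without locating them. This suggests the following question:

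*Can the error of a ranking learned from $n$ comparisons be validated without a margin, and how many further comparisons does this take?*

The obvious approach is to build a much better ranking from much more data and compare the two. We find that far fewer than $n$ comparisons suffice.

We make four contributions.

1. We prove that every *neutral* algorithm, meaning one that commutes with renaming the models, orders near ties essentially by chance (Lemma 1). Any algorithm becomes neutral if the models are randomly renamed before it runs.
2. We estimate the realized Kendall–tau error to small relative error from the reported ranking and fresh win counts alone (Theorems 1 and 2). Under Bradley–Terry, relative gap $\rho$ costs $O(n/(\rho^2\log M))$ comparisons. The closest margin-free guarantee we know is one-sided and loses a factor of two (Loper and Regier, 2024).
3. We show that this sample size is optimal, including the logarithm (Theorem 3).
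4. We determine, up to constants, the smallest gap that can be validated (Proposition 1). We also show that cyclic preferences can prevent validation even with a constant gap (Proposition 2).

The results are theoretical, and we have not optimized constants. Section A reviews earlier work, and Section B contains the longer proofs.

## 2 PROBLEM SETUP

The models are $1,\dots,M$. Let $p_{ab}=1-p_{ba}$ be the probability that $a$ beats $b$, averaged over user–task contexts, and put $p_{aa}=1/2$. The target $\sigma^\star$ sorts the Borda scores $s_a:=\frac1{M-1}\sum_{b\ne a}p_{ab}$, with fixed tie-breaking.

**Regular populations.** We assume that models with similar scores perform similarly against individual opponents. For $\alpha\in(0,1]$, call $p$ *$(\kappa,\alpha)$-regular* if, for all $a,b$,
$$p_{ab}(1-p_{ab})\ge\frac1\kappa,\qquad D(a,b):=\Big(\frac1M\sum_{j}(p_{aj}-p_{bj})^2\Big)^{1/2}\le\kappa|s_a-s_b|^\alpha .$$
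This allows any number of exact or near ties. There are two main examples.

* *Bradley–Terry populations* have $p_{ab}=F(\beta(u_a-u_b))$, where $F$ is the logistic function, $u_a\in[0,1]$, and $\beta>0$ is fixed. Here $\sigma^\star$ is the utility ranking. Both $D(a,b)$ and $|s_a-s_b|$ are within constant factors of $|u_a-u_b|$, so $\alpha=1$. The same argument covers other links, even unknown ones, with slope bounded above and below and values bounded away from $0$ and $1$.
* *Strongly stochastically transitive populations* have $p_{aj}\ge p_{bj}$ for all $j$ whenever $a$ is ranked above $b$ (Shah et al., 2017). Then $D(a,b)^2\le\frac1M\sum_j|p_{aj}-p_{bj}|\le|s_a-s_b|$. Hence $\alpha=1/2$ if the probabilities are bounded away from $0$ and $1$.

**Comparison data.** A comparison $(a,b,y)\sim\mathcal P_p$ consists of a uniform ordered pair of distinct models and an outcome $y\sim\mathrm{Ber}(p_{ab})$. A possibly randomized algorithm receives $S\sim\mathcal P_p^n$ and reports $\widehat\sigma=\mathcal A(S)$. It does not see contexts. The validator receives $\widehat\sigma$ and an independent sample $T\sim\mathcal P_p^N$.

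### 2.1 Ranking Error and Justifiability under Neutrality

We identify a ranking with its sign matrix: $\sigma_{ab}=1$ if $a$ is above $b$, $\sigma_{ab}=-1$ if $a$ is below $b$, and $\sigma_{aa}=0$. Write $\langle\sigma,h\rangle:=\sum_{a,b}\sigma_{ab}h_{ab}$. The number of misordered pairs and the ranking error are
$$I:=\tfrac14\big(M(M-1)-\langle\widehat\sigma,\sigma^\star\rangle\big),\qquad d_{\mathrm{KT}}(\widehat\sigma,\sigma^\star):=I\Big/\binom M2 .$$

**Definition 1** (Neutrality). *An algorithm is* neutral *if $\mathcal A(\pi S)$ and $\pi\mathcal A(S)$ have the same distribution for every dataset $S$ and every permutation $\pi$, which acts by renaming the models.*

Bradley–Terry fitting, Elo, and Borda count are neutral when ties are broken at random.

**Definition 2** (Justifiability under neutrality). *Fix $M$, $n$, and a class of populations. Let $N^\star(\varepsilon,\gamma,\delta)$ be the least $N$ for which some validator $\mathcal V$ has the following property. For every $p$ in the class and every neutral $\mathcal A$, with probability at least $1-\delta$ over $S$, $T$, and all internal randomness,*
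$$d_{\mathrm{KT}}(\widehat\sigma,\sigma^\star)\le\varepsilon\ \Longrightarrow\ \mathcal V(T,\widehat\sigma)=1,\qquad d_{\mathrm{KT}}(\widehat\sigma,\sigma^\star)\ge\varepsilon+\gamma\ \Longrightarrow\ \mathcal V(T,\widehat\sigma)=0 .$$
*Ranking error is* $(\varepsilon,\gamma,\delta)$-justifiable under neutrality *if $N^\star<\infty$.*

This relaxes Definition 3 of Anonymous (2027) in two ways: the algorithm is neutral, and the probability includes the draw of $S$. If either relaxation is dropped, the reported ranking can be arbitrary and the small-margin impossibility applies. The quantity being validated is still the error of the ranking actually reported, with every near tie counted.

## 3 VALIDATING THE RANKING ERROR OF A NEUTRAL ALGORITHM

In this section $p$ is $(\kappa,\alpha)$-regular and $\mathcal A$ is neutral. The positive constants $c,C$ depend only on $\kappa,\alpha,\delta$ and may change between occurrences.

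### 3.1 Near Ties Are Ordered by Chance

For a width $w>0$, define
$$r(w):=w^\alpha\sqrt{n/M},\qquad J(w):=\#\{(a,b):|s_a-s_b|\le w\},$$
where the count includes $a=b$. The first quantity measures how well $S$ can separate two models at distance $w$. The second counts near ties. A *grid of width $w$* divides the real line into half-open intervals of length $w$. A *cell* is the set of models whose scores fall in one interval.

**Lemma 1** (Cancellation on near ties). *Fix a grid of width $w$. Let $h$ be a deterministic antisymmetric matrix with $|h_{ab}|\le1$ that vanishes unless $a$ and $b$ share a cell. Then*
$$\mathbb E\,|\langle\widehat\sigma,h\rangle|\le C\big(r(w)J(w)+J(w)^{3/4}\big).$$

Taking $h=\sigma^\star$ inside the cells shows that about half of the pairs sharing a cell are misordered, up to the displayed error. The proof, in Section B.1, shuffles the models within cells. Neutrality makes the law of $\langle\widehat\sigma,h\rangle$ invariant under this shuffle, and regularity ensures that $S$ reveals little about it.

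### 3.2 An Estimator of Ranking Error

Lemma 1 lets us replace the discontinuous sign $\sigma^\star_{ab}$ by a smooth function of $s_a-s_b$. The two differ substantially only on near ties, whose contributions cancel. We choose a smooth function that has an unbiased estimator. Let
$$K(x):=\frac3\pi\Big(\frac{\sin x}{x}\Big)^4,\qquad\psi_w(t):=\int_0^{t/w}K(x)\,dx,\qquad\Psi_{ab}:=\psi_w(s_a-s_b).$$
Since $\int K=2$, the odd function $\psi_w$ increases from $-1$ to $1$.

The validator uses the first $N'\sim\mathrm{Poi}(N/2)$ comparisons of $T$, and answers arbitrarily if $N'>N$. Let $W_a$ count those of the form $(a,\cdot,1)$, and put $\lambda:=N/(2M)$. With $\partial$ denoting differentiation, define
$$\widehat\Psi_{ab}:=\Big[\big(1+\partial/\lambda\big)^{W_a}\big(1-\partial/\lambda\big)^{W_b}\psi_w\Big](0),\qquad\widehat I:=\tfrac14\big(M(M-1)-\langle\widehat\sigma,\widehat\Psi\rangle\big).$$
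Each $\widehat\Psi_{ab}$ is a finite linear combination of Taylor coefficients of $\psi_w$.

**Theorem 1** (Estimating the number of misordered pairs). *If $r(w)\le c$ and $N\ge C$, then with probability at least $1-\delta$,*
$$|\widehat I-I|\le C\Big(r(w)\,(I+M)+e^{32M/(Nw^2)}\,(I+M)^{3/4}\Big).$$

The proof appears in Section B.2. The first term is the cost of smoothing, and the second is random fluctuation. Because the second term is sublinear in $I+M$, its exponential factor can be as large as a small power of $M$. This saves a logarithmic factor in $N$.

**Theorem 2** (Ranking error is justifiable under neutrality). *Let $n\ge M$, $\varepsilon\in[1/M,1]$, and $\rho\in(0,1]$. If $R:=\rho^4\varepsilon M^2\ge C$, then over the $(\kappa,\alpha)$-regular populations,*
$$N^\star(\varepsilon,\rho\varepsilon,\delta)\le\frac{CM}{\log R}\Big(\frac{n}{\rho^2M}\Big)^{1/\alpha}.$$
*In particular, for Bradley–Terry populations, $N^\star\le Cn/(\rho^2\log R)$.*

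*Proof.* Choose $w$ with $r(w)=c'\rho$ for a small constant $c'$. The stated sample size ensures $N\ge C$ and $e^{32M/(Nw^2)}\le R^{1/8}$. Put $I_\varepsilon:=\varepsilon\binom M2$ and $I_+:=\max\{I,I_\varepsilon\}$. Since $I_\varepsilon\ge\varepsilon M^2/4\ge M/4$, we have $I+M\le5I_+$ and $I_+^{-1/4}\le\sqrt2\,\rho R^{-1/4}$. Theorem 1 therefore gives, with probability at least $1-\delta$,
$$|\widehat I-I|\le C(c'+R^{-1/8})\rho I_+\le\rho I_+/5,$$
provided $c'$ is small and $R$ is large.

Accept when $\widehat I\le(1+\rho/2)I_\varepsilon$. If $I\le I_\varepsilon$, then $\widehat I\le(1+\rho/5)I_\varepsilon$ and the validator accepts. If $I\ge(1+\rho)I_\varepsilon$, then $\widehat I\ge(1-\rho/5)(1+\rho)I_\varepsilon\ge(1+3\rho/5)I_\varepsilon$ and it rejects. □

For $\alpha=1$ and fixed $\rho$, it is enough to hold out an $O(1/\log M)$ fraction of the votes. This remains true for accurate leaderboards, down to a constant number of misordered pairs per model.

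## 4 LIMITS OF VALIDATION

In this section and its proofs, constants depend only on $\beta$.

### 4.1 The Number of Comparisons

**Theorem 3** (Sample-size lower bound). *Consider Bradley–Terry populations, with $M\ge C$ and $M^{-1/5}\le\rho\le c$. The bound*
$$N^\star(\varepsilon,\rho\varepsilon,1/3)\ge\frac{c\,n}{\rho^2\log M}$$
*holds in each of the following cases:*

*(i) for some $\varepsilon\in[1/4,1/2]$, if $n\ge M\log^2M$;*

*(ii) for every $\varepsilon\in[1/M,1/4]$, if $n\ge CM^3\log M$.*

*It holds even if the validator knows $\mathcal A$.*

In this range $R\ge M^{1/5}$, so Theorems 2 and 3 together give
$$N^\star(\varepsilon,\rho\varepsilon,1/3)=\Theta\Big(\frac{n}{\rho^2\log M}\Big).$$
The cost grows with $n$ because more training data lets an algorithm respond to finer differences. We do not know whether Theorem 2 is optimal under strong stochastic transitivity, where its bound is quadratic in $n$.

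The proof, in Section B.3, draws the utilities of a cluster of models from one of two distributions. Their characteristic functions nearly agree at low frequencies, so the validator cannot tell them apart. Their mean absolute differences are unequal, so a suitable algorithm makes more mistakes under one than under the other.

### 4.2 When No Sample Size Suffices

**Small gaps.** In terms of $\gamma=\rho\varepsilon$, the condition of Theorem 2 reads $\gamma\ge C\varepsilon^{3/4}/\sqrt M$. Only the constant can be improved.

**Proposition 1** (Smallest justifiable gap). *Consider Bradley–Terry populations, with $M\ge C$, $\varepsilon\in[1/M,1/2]$, and $\gamma\le c\,\varepsilon^{3/4}/\sqrt M$. Then $N^\star(\varepsilon,\gamma,1/3)=\infty$ for all sufficiently large $n$. If $\varepsilon=1/2$, this holds for every $n$.*

Thus the small-margin obstruction of Anonymous (2027) survives neutrality, but only at a scale that vanishes as the leaderboard grows.

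**Cyclic preferences.** Without regularity, an algorithm can recognize tied models by the opponents they beat. Hiding their names then has little effect.

**Proposition 2** (Failure without regularity). *Let $6$ divide $M$, and consider all populations with $p_{ab}\in[1/5,4/5]$. Then $N^\star(7/18,2/9,1/3)=\infty$ for all sufficiently large $n$.*

Both propositions are proved in Section B.4.

**Scope.** Our guarantees use uniform pair sampling, since a nonuniform design can itself identify the models. They concern the Borda target. Under unrestricted variation across contexts, this can differ from the mean-utility ranking, and Propositions 2 and 3 of Anonymous (2027) about that ranking are not addressed here.

## AI USE STATEMENT

An AI system developed and wrote this paper, including its proofs. The proofs have not been independently verified.

## A RELATED WORK

Earlier work on the accuracy of rankings either bounds it in advance or assesses it from data. In the first direction, Chen et al. (2022) derive minimax Kendall–tau rates under a spacing condition on the scores. Aiyer and Shao (2026) determine how many comparisons per context are needed to recover a mean-utility ranking with a given margin.

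In the second direction, rank confidence sets remain valid under near ties by leaving them undecided (Mogstad et al., 2024; Khosravi and Huo, 2026), while the standard bootstrap can be inconsistent there (Hall and Miller, 2009). Kline et al. (2024) compute posterior discordance rates under an estimated prior. Closest to our question, Loper and Regier (2024) bound a proportion of sign errors by twice the expected disagreement with a replicate whose signs are each correct with probability at least $1/2$. They note that high disagreement need not imply high error. Our estimate is two-sided, has relative error tending to zero, and assumes no prior. The validation framework and the near-tie perturbation used in Section B.4 come from Anonymous (2027).

Our proofs adapt several established techniques. Symmetry under relabeling underlies lower bounds of Simchowitz et al. (2017) and Heckel et al. (2018); here it yields a positive result. Lemma 1 combines it with the permutation martingale of Maurey (1979) and a change of measure in the style of Russo and Zou (2016). Estimating a nonsmooth functional through a smooth approximation, and proving optimality with two priors, follows Lepski et al. (1999) and Cai and Low (2011). Similar logarithmic savings occur in entropy estimation (Valiant and Valiant, 2011; Wu and Yang, 2016). Band-limited kernels and high-frequency perturbations are standard in deconvolution (Carroll and Hall, 1988; Stefanski and Carroll, 1990). These methods do not apply directly to ranking error, because the sign function has no uniform smooth approximation. Lemma 1 supplies the cancellation that takes its place.

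## B OMITTED PROOFS

We use one counting fact throughout. If a grid of width $w$ has cell sizes $m_j$, then for every integer $q\ge1$,
$$\sum_jm_j^2\le J(w),\qquad J(qw)\le\sum_{|d|\le q}\sum_jm_jm_{j+d}\le3q\sum_jm_j^2. \tag{1}$$
The last step is Cauchy–Schwarz.

### B.1 Proof of Lemma 1

Suppose first that $h$ is supported on $B$ cells, each of size in $[m,2m)$. Let $\pi$ permute each of these cells uniformly and independently, and fix all other models. Write $p^\pi_{ab}:=p_{\pi(a)\pi(b)}$, define $h^\pi$ likewise, and let $Z:=\langle\mathcal A(S),h^\pi\rangle$. We compare two laws of $(\pi,S,\mathcal A(S))$:

* under $\mu_1$, given $\pi$, the sample is drawn from $\mathcal P_{p^\pi}^n$;
* under $\mu_0$, the sample is drawn from $\mathcal P_p^n$ independently of $\pi$.

Under $\mu_1$ and given $\pi$, the renamed sample $\pi S$ has law $\mathcal P_p^n$, and $Z=\langle\pi\mathcal A(S),h\rangle$. By neutrality, $Z$ under $\mu_1$ has the same law as $\langle\widehat\sigma,h\rangle$.

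**The two laws are close.** Changing the row index and then the column index gives
$$\sum_{a,b}(p^\pi_{ab}-p_{ab})^2\le4M\sum_aD(a,\pi(a))^2\le8\kappa^2MBm\,w^{2\alpha}.$$
Since $\mathrm{KL}(\mathrm{Ber}(x)\|\mathrm{Ber}(y))\le(x-y)^2/(y(1-y))$, it follows that
$$\mathrm{KL}(\mu_1\|\mu_0)\le\frac{n\kappa}{M(M-1)}\cdot8\kappa^2MBm\,w^{2\alpha}\le16\kappa^3r(w)^2Bm .$$

**Concentration under $\mu_0$.** Condition on $\mathcal A(S)$, which is independent of $\pi$. Antisymmetry gives $\mathbb E h^\pi=0$, so $Z$ has mean zero. Swapping two values of $\pi$ within a cell alters at most $8m$ entries of $h^\pi$, and hence changes $Z$ by at most $16m$.

Reveal the at most $2Bm$ random values of $\pi$ one at a time. The completions of two choices for the next value can be coupled to differ by one such swap. The Doob martingale of $Z$ therefore has increments at most $16m$. Azuma's bound gives $\mathbb E_{\mu_0}e^{tZ}\le e^{256t^2Bm^3}$ for all real $t$.

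**Change of measure.** For $t>0$, the Donsker–Varadhan inequality gives
$$t\,\mathbb E_{\mu_1}|Z|\le\mathrm{KL}(\mu_1\|\mu_0)+\log\mathbb E_{\mu_0}e^{t|Z|}\le16\kappa^3r(w)^2Bm+\log2+256t^2Bm^3 .$$
Optimizing $t$ yields $\mathbb E|\langle\widehat\sigma,h\rangle|\le C\big(r(w)Bm^2+\sqrt{Bm^3}\big)$.

For general $h$, let $B_i$ be the number of cells with size in $[2^i,2^{i+1})$, and apply this bound to each class. By (1), $\sum_iB_i4^i\le J(w)$. Hence
$$\sum_i\sqrt{B_i8^i}\le\sqrt{J(w)}\sum_{i:\,4^i\le J(w)}2^{i/2}\le CJ(w)^{3/4}.$$
Summing over the classes proves the lemma. □

### B.2 Proof of Theorem 1

Write $r=r(w)$ and $J=J(w)$. By Chebyshev's inequality, $\mathbb P(N'>N)\le2/N\le\delta/3$. At this cost we may assume that all $N'$ comparisons are available. The counts $W_a\sim\mathrm{Poi}(\lambda s_a)$ are then independent of each other and of $\widehat\sigma$. We decompose
$$4(\widehat I-I)=\langle\widehat\sigma,\sigma^\star-\Psi\rangle+\langle\widehat\sigma,\Psi-\widehat\Psi\rangle. \tag{2}$$

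**Step 1: smoothing error.** Put $x_{ab}:=|s_a-s_b|/w$. The matrix $\sigma^\star-\Psi$ is antisymmetric. The decay of $K$ gives $|\sigma^\star_{ab}-\Psi_{ab}|\le C(1+x_{ab})^{-3}$, including at exact ties. Define
$$\Lambda_{ab}:=\sum_{j\ge0}8^{-j}(1-2^{-j}x_{ab})_+ .$$
Keeping only the first term with $2^j\ge2x_{ab}$ shows that $\Lambda_{ab}\ge(1+x_{ab})^{-3}/128$. Thus $\sigma^\star_{ab}-\Psi_{ab}=C\Lambda_{ab}h_{ab}$ for an antisymmetric $h$ with $|h_{ab}|\le1$.

Take a grid of width $2^jw$ with an independent uniform offset, and let $h^{(j)}$ be the restriction of $h$ to pairs sharing a cell. A pair shares a cell with probability $(1-2^{-j}x_{ab})_+$. Therefore
$$\sigma^\star-\Psi=C\sum_{j\ge0}8^{-j}\,\mathbb E_{\mathrm{offset}}\,h^{(j)}.$$
Apply Lemma 1 for each $j$ and each offset. We have $r(2^jw)\le2^jr$, and $J(2^jw)\le3\cdot2^jJ$ by (1). The resulting series converges, giving
$$\mathbb E|\langle\widehat\sigma,\sigma^\star-\Psi\rangle|\le C(rJ+J^{3/4}). \tag{3}$$

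**Step 2: estimation error.** Write $\frac{\sin x}x=\frac12\int_{-1}^1e^{ix\xi}d\xi$. Differentiating and integrating by parts shows that this function and all its derivatives are bounded by $\min\{1,2/|x|\}$. Leibniz's rule then gives
$$|\psi_w^{(j)}(t)|\le C(4/w)^j(1+|t|/w)^{-4},\qquad j\ge1. \tag{4}$$

Fix $a\ne b$, and put $\Delta:=s_a-s_b$ and $Q(x):=(1+x/\lambda)^{W_a}(1-x/\lambda)^{W_b}$. The Poisson generating function yields
$$\mathbb E\,Q(x)=e^{x\Delta},\qquad\mathbb E\,Q(x)Q(y)=e^{x\Delta}e^{y\Delta}\sum_{j\ge0}\frac1{j!}\Big(\frac{s_a+s_b}\lambda\Big)^jx^jy^j .$$
In these power series, replace each monomial $x^iy^l$ by $\psi_w^{(i)}(0)\psi_w^{(l)}(0)$, or $x^i$ by $\psi_w^{(i)}(0)$ in the first identity. By (4), all sums converge absolutely and commute with the expectation, since $\mathbb E(1+4/(\lambda w))^{2(W_a+W_b)}<\infty$. The substitution sends $Q(x)$ to $\widehat\Psi_{ab}$. As $\psi_w$ is entire, it sends $x^je^{x\Delta}$ to $\psi_w^{(j)}(\Delta)$. Hence $\mathbb E\widehat\Psi_{ab}=\Psi_{ab}$, and
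$$\mathrm{Var}\,\widehat\Psi_{ab}=\sum_{j\ge1}\frac1{j!}\Big(\frac{s_a+s_b}\lambda\Big)^j\psi_w^{(j)}(\Delta)^2\le Ce^{32/(\lambda w^2)}v_{ab}^2,\qquad v_{ab}:=(1+x_{ab})^{-4}.$$

In a grid of width $w$, models whose cells are $d$ apart have $v_{ab}\le\max\{1,|d|\}^{-4}$. Every cell has size at most $\sqrt J$, so $\sum_bv_{ab}\le C\sqrt J$. Cauchy–Schwarz as in (1) gives $\sum_{a,b}v_{ab}\le CJ$. Entries of $\widehat\Psi$ indexed by disjoint pairs are independent, so
$$\mathrm{Var}\big(\langle\widehat\sigma,\widehat\Psi\rangle\mid\widehat\sigma\big)\le Ce^{32/(\lambda w^2)}\sum_a\Big(\sum_bv_{ab}\Big)^2\le Ce^{32/(\lambda w^2)}J^{3/2}.$$
Recall that $\lambda=N/(2M)$. Together with (2), (3), and Markov's inequality, this gives, with probability at least $1-\delta/3$,
$$|\widehat I-I|\le C\big(rJ+e^{32M/(Nw^2)}J^{3/4}\big). \tag{5}$$

**Step 3: near ties force mistakes.** Fix a grid of width $w$, and let $h$ be the restriction of $\sigma^\star$ to pairs sharing a cell. By (1),
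$$\langle\widehat\sigma,h\rangle\ge\sum_jm_j(m_j-1)-4I\ge J/3-M-4I .$$
Lemma 1 and Markov's inequality bound the left side by $C(rJ+J^{3/4})$ with probability at least $1-\delta/3$. For $r\le c$, Young's inequality bounds this by $J/6+C$. Hence $J\le C(I+M)$. Substituting into (5) completes the proof. □

### B.3 Proof of Theorem 3

Throughout, $M$ is large and $\rho$ is small in terms of $\beta$. We write $\asymp$ for equality up to constant factors. Suppose that a validator succeeds with $N\le cn/(\rho^2\log M)$ comparisons.

**Step 1: two priors.** The density $g_0(x):=K(x/8)/16$ has finite variance. Its characteristic function $\varphi$ vanishes outside $(-1/2,1/2)$. Therefore $g_1(x):=g_0(x)(1+\cos x)$ is also a density. Its characteristic function is $\varphi(\xi)+\frac12\varphi(\xi-1)+\frac12\varphi(\xi+1)$, and at most one of these terms is nonzero at any $\xi$.

For independent $X,X'$ with density $g$ and characteristic function $\widehat g$,
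$$\Gamma(g):=\mathbb E|X-X'|=\frac1\pi\int\frac{1-|\widehat g(\xi)|^2}{\xi^2}\,d\xi .$$
It follows that $\Gamma(g_0)>\Gamma(g_1)$.

Put $L:=8\log M$, and let $G_j$ have density proportional to $g_j(x)e^{-x^2/(16L)}\mathbb 1\{|x|\le2L\}$. By dominated convergence, as $M\to\infty$ the normalizing constants tend to $1$, the second moments stay bounded, and $\Gamma_j:=\Gamma(G_j)\to\Gamma(g_j)$. Set
$$\zeta:=\frac{4\rho}{\Gamma_0-\Gamma_1}\asymp\rho,\qquad\overline\Gamma:=\frac{\Gamma_0+\Gamma_1}2,$$
so that $\zeta\overline\Gamma\le1/2$.

We claim that if $f$ is analytic on the strip $|\mathrm{Im}\,z|\le L$ and satisfies $|f(z)|\le e^{|\mathrm{Im}\,z|/8}$ there, then
$$\Big|\int f\,dG_1-\int f\,dG_0\Big|\le CM^{-2}. \tag{6}$$
To see this, move the contour of $\int f(x)g_0(x)e^{-x^2/(16L)}e^{\pm ix}dx$ to $\mathrm{Im}\,z=\pm L$. On that line the four factors are bounded by $e^{L/8}$, $Ce^{L/2}(1+|\mathrm{Re}\,z|)^{-4}$, $e^{L/16}$, and $e^{-L}$. The integral is thus $O(e^{-L/4})=O(M^{-2})$. Restricting it to $|x|\le2L$ changes it by at most $e^{-L/4}$. This proves (6) before normalization. The case $f=1$ shows that the normalizing constants differ by $O(M^{-2})$, and the claim follows.

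**Step 2: populations and algorithm.** Fix an integer $m\in[\sqrt M,M]$ and a scale $\tau>0$, both chosen below. In world $j\in\{0,1\}$, draw $X_1,\dots,X_m$ independently from $G_j$ and set
$$\beta u_a=\frac\beta4+\tau X_a\quad(a\le m),\qquad u_a=\frac34+\frac a{4M}\quad(a>m).$$
We call the first $m$ models the cluster. Let $s^\circ$ be their common score when $X=0$. For $a\le m$, Taylor expansion gives
$$s_a-s^\circ=\tau(\nu X_a-\nu'\overline X)+O(\tau^2Y_a),\qquad|s_a-s^\circ|\le C\tau\sqrt{Y_a}. \tag{7}$$
Here $\overline X$ is the cluster mean and $Y_a:=X_a^2+\frac1m\sum_bX_b^2$. The coefficients $\nu\in[c,1]$ and $\nu'\in[0,1]$ depend only on $m,M,\beta$.

Let $\ell:=n/(4M)$ and $\vartheta:=\ell^{-1/2}$. Define
$$\omega:=2\ell\sin\vartheta\asymp\sqrt\ell,\qquad\eta:=e^{-\ell(1-\cos\vartheta)}\in[e^{-1/2},1],\qquad\tau:=\frac{2\zeta}{\eta\omega\nu}\asymp\rho\sqrt{M/n}.$$
Since $n\ge M\log^2M$, we have $\tau L\le C\rho\le\min\{1,\beta/8\}$. All cluster utilities therefore lie in $[0,1/2]$.

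The algorithm is the same in both worlds.

1. It sorts all models by their wins as the first-listed model in the first half of $S$, breaking ties at random.
2. It takes $\mathrm{Poi}(n/4)$ comparisons from the second half. For each of the bottom $m$ models, it computes $D_a$, the wins minus the losses of $a$ as the first-listed model.
3. It draws independent signs $B_a$ with conditional means $\sin(\vartheta D_a-\omega(s^\circ-1/2))$. It reorders the bottom $m$ models by decreasing $B_a$, breaking ties with independent uniform keys.

If it runs out of data, it returns a uniform ranking. This algorithm is neutral.

With probability at least $0.99$, uniformly in $X$, it has enough data and its top $M-m$ positions are correct. The condition on positions is empty when $m=M$. In case (ii) it follows from Bernstein's inequality: the relevant win counts have means at least $cn/M^2$ apart and variances at most $n/M$.

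At a cost of $0.01$ in total variation, we analyze the ideal experiment with correct top positions and unlimited data in the second stage. Given $X$, the cluster's $D_a$ are then independent, with $\mathbb Ee^{i\vartheta D_a}=\eta e^{i\omega(s_a-1/2)}$. The signs are therefore independent given $X$, with means
$$\overline B_a=\eta\sin\big(\omega(s_a-s^\circ)\big).$$

**Step 3: the errors differ.** By (7) and $|\sin y-y|\le y^2$, for distinct $a,b\le m$,
$$\mathbb E[\widehat\sigma_{ab}\mid X]=\tfrac12(\overline B_a-\overline B_b)=\zeta(X_a-X_b)+O\big(\zeta^2(Y_a+Y_b)\big).$$
Let $U$ be the average of $\widehat\sigma_{ab}\,\mathrm{sign}(X_a-X_b)$ over these pairs, so that $I=m(m-1)(1-U)/4$. Terms indexed by disjoint pairs are independent given $X$, so $\mathrm{Var}(U\mid X)\le C/m$. Similarly, the average of $|X_a-X_b|$ has variance at most $C/m$. In world $j$,
$$\mathbb E|U-\zeta\Gamma_j|\le C(\zeta^2+m^{-1/2})\le\rho/100,$$
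where we used $m^{-1/2}\le M^{-1/4}\le\rho M^{-1/20}$. Hence $|U-\zeta\Gamma_j|\le\rho$ with probability at least $0.99$.

Put $t_m:=m(m-1)(1-\zeta\overline\Gamma)/4$. Since $\zeta\Gamma_0=\zeta\overline\Gamma+2\rho$ and $\zeta\Gamma_1=\zeta\overline\Gamma-2\rho$, on this event
$$I\le(1-\rho)t_m\ \text{ in world }0,\qquad I\ge(1+\rho)t_m\ \text{ in world }1.$$
The two worlds thus require opposite decisions whenever $I_\varepsilon=\varepsilon\binom M2$ lies in $[(1-\rho)t_m,t_m]$.

For (i), take $m=M$ and $\varepsilon=(1-\zeta\overline\Gamma)/2$. For (ii), take the least $m$ with $t_m\ge I_\varepsilon$. Then $m\le M$ because $\varepsilon\le1/4$, and $m^2\ge4I_\varepsilon\ge M$. Moreover, $I_\varepsilon>t_{m-1}=(1-2/m)t_m\ge(1-\rho)t_m$.

In either case, the validator's acceptance probability in the ideal experiment is at least $2/3-0.02$ in world $0$ and at most $1/3+0.02$ in world $1$.

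**Step 4: the worlds are indistinguishable.** Fix $a\le m$ and all $X_b$ with $b\ne a$. Let $f(z)$ be the acceptance probability in the ideal experiment when $X_a=z$. It is a finite sum, over sign vectors and samples $T$, of their probabilities multiplied by coefficients in $[0,1]$ that do not depend on $z$. This expression is analytic on $|\mathrm{Im}\,z|\le L$, where $v:=\tau|\mathrm{Im}\,z|\le1$.

For real $x$, the inequality $|1+e^{x\pm iv}|\ge(1+e^x)\cos(v/2)$ implies
$$|F(x\pm iv)|+|1-F(x\pm iv)|\le\frac1{\cos(v/2)}\le1+\frac{v^2}2,\qquad|\mathrm{Im}\,F(x\pm iv)|\le v .$$
A comparison involves $a$ with probability $2/M$. The moduli of the complex probabilities of $T$ therefore sum to at most $(1+v^2/M)^N$.

For a sign $B_b$, put $y_b:=\omega|\mathrm{Im}\,s_b|$. The moduli of its two probabilities sum to
$$\tfrac12\big(|1+\overline B_b|+|1-\overline B_b|\big)\le\max\{1,|\mathrm{Re}\,\overline B_b|\}+|\mathrm{Im}\,\overline B_b|\le\cosh y_b+\sinh y_b=e^{y_b}.$$
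We have $|\mathrm{Im}\,s_a|\le v$, and $|\mathrm{Im}\,s_b|\le v/(M-1)$ for $b\ne a$. Thus $\sum_by_b\le2\omega v$, and
$$|f(z)|\le e^{2\omega v+Nv^2/M}\le\exp\Big(\big(2\omega\tau+N\tau^2L/M\big)|\mathrm{Im}\,z|\Big)\le e^{|\mathrm{Im}\,z|/8}.$$
The last step uses $\omega\tau\asymp\rho$ and $N\tau^2L/M\asymp N\rho^2\log M/n$, both of which are small.

By (6), changing the prior of one coordinate from $G_0$ to $G_1$ changes the acceptance probability by at most $CM^{-2}$. Changing all $m$ coordinates in turn changes it by at most $C/M$. This contradicts Step 3. □

### B.4 Proofs of the Impossibility Results

Both proofs construct populations $p^{+\Delta}$ and $p^{-\Delta}$ that converge to a common $p^0$ as $\Delta\downarrow0$, while their two target rankings stay fixed. For fixed $n$ and $N$, both laws of $(\widehat\sigma,T)$ converge in total variation to the law under $p^0$.

Suppose that, with probability at least $0.8$ under $p^0$, the two targets require opposite decisions on $\widehat\sigma$. Then the two failure probabilities of any validator sum to at least $0.8-o(1)$. One of them exceeds $1/3$ for small $\Delta$, so $N^\star=\infty$. It remains to construct such populations and an algorithm.

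*Proof of Proposition 1.* Let $m$ be the least integer with $\mu:=m(m-1)/4\ge I_\varepsilon$. Then $m\le M$, $\mu-I_\varepsilon\le m/2$, and $m^2\ge\varepsilon M^2\ge M$. In particular, $\gamma\binom M2\le cm^{3/2}$.

Set $u_a=1/4\pm\Delta a$ for $a\le m$, and give the other models fixed distinct utilities in $[1/2,1]$. The algorithm sorts by wins, with random tie-breaking, and then shuffles the bottom $m$ positions uniformly. For large $n$, its top $M-m$ positions are correct with probability at least $0.99$. When $\varepsilon=1/2$ we have $m=M$, so no condition on $n$ is needed.

On this event, the numbers of misordered pairs for the two targets are $Y$ and $2\mu-Y$, where $Y$ counts the inversions of a uniform permutation of $m$ elements. This count has mean $\mu$ and variance $m(m-1)(2m+5)/72$, and is asymptotically normal (Kendall, 1938). For an absolute constant $c_1>0$ and large $m$, we therefore have $|Y-\mu|\ge c_1m^{3/2}$ with probability at least $0.9$. If $c\le c_1$ and $M$ is large, one count is then at most $I_\varepsilon$ and the other is at least $I_\varepsilon+\gamma\binom M2$. □

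*Proof of Proposition 2.* Divide the models into consecutive groups of sizes $M/6$, $M/3$, and $M/2$. Under $p^0$, comparisons within a group are fair. Group 1 beats group 2 with probability $1/2+3/12$, group 2 beats group 3 with probability $1/2+1/12$, and group 3 beats group 1 with probability $1/2+2/12$. Every Borda score then equals $1/2$. Set $p^{\pm\Delta}_{ab}:=p^0_{ab}\pm\Delta(b-a)$. The two targets are $1\succ\dots\succ M$ and its reverse.

The algorithm links two models when their empirical win rate is within $1/24$ of $1/2$. It lists the connected components by increasing size, with random tie-breaking and a uniform order inside each component. It is neutral, and for large $n$ it recovers the three groups under $p^0$ with probability at least $0.99$. Pairs within a group make up at most $(1+4+9)/36=7/18$ of all pairs. The error is then at most $7/18$ for the first target and at least $11/18$ for the second. □
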